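# On Symmetric Pair Features for Similarity Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way of making a learned similarity function on $\mathbb R^q$ symmetric is to let it depend on a pair only through $(x+x',|x-x'|)$. The similarity trees of [4] are built in this manner, on the strength of a lemma asserting that nothing is lost. That lemma fails for $q\ge2$. This article determines how easy a problem can be while all such similarity functions stay arbitrarily close to random guessing. Measured by the height of the optimal ROC curve above the diagonal, the critical level is $0$ when the number $K$ of classes is bounded, exactly $1-2^{1-q}$ for equiprobable classes in any number, and $1$ in general. In the first case, the features retain at least a fraction $(2^{10q}K)^{-5q}$ of this height, whatever the class distributions. The same method gives a singly exponential constant in Enflo's inequality for products of polynomials.

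**Keywords:** Similarity Learning · Tree-based Algorithms · ROC Curve · Model Bias · Products of Polynomials.

## 1 Introduction

Deciding whether two observations belong to the same class is the basic operation of biometric verification and of many retrieval systems. In [10], the task is cast as bipartite ranking on pairs, and a similarity function is judged by its ROC curve. Clémençon and Vogel [4] optimize this curve with the TreeRank algorithm of [3]. To obtain symmetric scores, their splitting procedure, Symmetric LeafRank, first replaces each pair by

$$f(x,x')=(x+x',\,|x-x'|),$$

the absolute value being taken coordinatewise. The same features underlie the random forest distance of [11]. We call $f$ the *folding map*.

Lemma 1 of [4] states that every symmetric function of $(x,x')$ is a function of $f(x,x')$. This holds in dimension one only: $(x_1-x_1')(x_2-x_2')$ is a counterexample. Folding therefore creates a bias that neither more data nor deeper trees can remove. Its size is not obvious, because pairs are labeled through an underlying classification problem, which strongly constrains their distribution. We ask whether a problem can be easy while its folded version is hopeless. The answer, Theorem 1 below, depends on the class structure and is sharp in each of three regimes.

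To our knowledge this bias has not been studied. The guarantees of [4] assume it away, and [10] leaves the bias of a model as an unevaluated term. The closest result comes from analysis. Enflo [5] (see also [1]) proved that the $\ell_1$ norm of the coefficients satisfies $\|PQ\|_1\ge c_q\|P\|_1\|Q\|_1$ for polynomials of degree at most $q$, with $c_q>0$ independent of the number of variables. This implies our first bound for two classes, with the constant $c_q$, but the factorization it requires is unavailable for general $K$. Our argument covers every $K$ and also gives $c_q\ge2^{-25q^2}$. We know of no earlier singly exponential estimate of $c_q$.

Section 2 sets up the framework and describes what folding forgets. The main results are stated and proved in Section 3, and Section 4 constructs the extremal examples. Two technical proofs and the application to Enflo's inequality are in the Appendix.

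## 2 Background and Preliminaries

Throughout, $q\ge2$, $[n]=\{1,\dots,n\}$, and $\mathbb I\{\mathcal E\}$ is the indicator of an event $\mathcal E$. The total variation distance is $\mathrm{TV}(F,G)=\sup_C|F(C)-G(C)|$. Norms $\|\cdot\|_p$ of matrices are entrywise, and $\kappa[u,v]=u^\top\kappa v$.

### 2.1 Similarity Learning and ROC Analysis

Let $(X,Y)$ take values in $\mathbb R^q\times[K]$, with $K\ge2$, class probabilities $p_k>0$ and class distributions $\mu_k$. Put $\mu=\sum_kp_k\mu_k$, $M=\mu\otimes\mu$ and $p_+=\sum_kp_k^2$. For an independent copy $(X',Y')$, let $F_+$ and $F_-$ be the laws of $(X,X')$ given $Y=Y'$ and given $Y\ne Y'$. Then

$$F_+=\frac1{p_+}\sum_kp_k^2\,\mu_k\otimes\mu_k,\qquad F_+-M=(1-p_+)(F_+-F_-).\tag{1}$$

We measure how easy the problem is by the height of the optimal ROC curve above the diagonal:

$$\Delta^*=\sup_\alpha\{\mathrm{ROC}^*(\alpha)-\alpha\}=\mathrm{TV}(F_+,F_-).$$

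It equals $0$ when only random guessing is possible, and $1$ when pairs can be ranked perfectly.

### 2.2 Symmetric Splitting - The Folding Map

**What is forgotten.** Knowing $f(x,x')$ amounts to knowing the $q$ unordered pairs $\{x_i,x_i'\}$. For $S\subset[q]$, let the *swap* $\tau_S$ exchange $x_i$ and $x_i'$ for all $i\in S$. The fibers of $f$ are the orbits of the swaps, so each contains at most $2^{q-1}$ unordered pairs $\{x,x'\}$. The max/min features also considered in [4] have the same fibers, and the other bases allowed there amount to an orthogonal change of coordinates.

For a measure or a function $\kappa$ on pairs, set

$$\Pi\kappa=2^{-q}\sum_{S\subset[q]}\kappa\circ\tau_S .$$

The best height achievable by a function of $f$ is the total variation distance between the two conditional laws of $f(X,X')$, namely

$$\Delta^f=\mathrm{TV}(\Pi F_+,\Pi F_-).$$

Thus every tree or forest $s$ grown with Symmetric LeafRank satisfies

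$$\sup_\alpha|\mathrm{ROC}_s(\alpha)-\alpha|\le\Delta^f,\qquad \|\mathrm{ROC}_s-\mathrm{ROC}^*\|_\infty\ge\Delta^*-\Delta^f .$$

**Reduction to finite grids.** Quantizing each coordinate commutes with the swaps, so it cannot increase $\Delta^f$. It leaves the $p_k$ unchanged. Along finer and finer finite dyadic quantizations, $\Delta^*$ converges to its original value. It is therefore enough to prove Theorems 2 and 3 when $X$ takes values in a finite grid $\Omega_1\times\dots\times\Omega_q$. Measures on pairs are then matrices indexed by the grid.

## 3 The Price of Folding

Define the *critical level* of a family $\mathcal P$ of distributions of $(X,Y)$ by

$$\beta(\mathcal P)=\lim_{\delta\downarrow0}\ \sup\{\Delta^*(P):\ P\in\mathcal P,\ \Delta^f(P)\le\delta\}.$$

It is the largest height that folding can erase almost entirely.

**Theorem 1.** *In dimension $q\ge2$, the critical level is:*

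1. *$0$ for the problems with at most $K$ classes, for each fixed $K$;*
2. *$1-2^{1-q}$ for the problems with equiprobable classes, in any number;*
3. *$1$ for the family of all problems.*

*Proof.* The first assertion follows from Theorem 2 below. For the second, take problems with equiprobable classes such that $\Delta^f\to0$ and $\Delta^*\to b>0$. Theorem 2 forces $K\to\infty$, and Theorem 3 then gives $b\le1-2^{1-q}$. The lower bounds in the last two assertions are Examples 1 and 2 of Section 4. $\square$

### 3.1 Bounded Number of Classes - A Distribution-Free Bound

Call a real symmetric matrix indexed by a finite grid *admissible* if:

- its rank is at most $K$;
- it has at most one negative eigenvalue, counted with multiplicity.

By (1), $F_+-F_-$ is admissible: its columns lie in the span of the $\mu_k$, and it is a positive semidefinite matrix minus a matrix of rank one.

Let $\varphi(j)=(\varphi_1(j_1),\dots,\varphi_q(j_q))$ map a second grid into the first, and let $r(j)=\prod_ir_i(j_i)$. If $\kappa$ is admissible, so is

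$$\kappa'(j,j')=r(j)\,r(j')\,\kappa(\varphi(j),\varphi(j')),\tag{2}$$

since it has the form $R^\top\kappa R$. Moreover, $\Pi\kappa'$ is obtained from $\Pi\kappa$ by the same formula.

**Theorem 2.** *Every admissible matrix satisfies $\|\Pi\kappa\|_1\ge(2^{10q}K)^{-5q}\|\kappa\|_1$. In particular, for every problem with $K$ classes,*

$$\Delta^f\ge(2^{10q}K)^{-5q}\,\Delta^* .$$

*Proof.* We use two lemmas, proved in the Appendix. The first exploits the signature and the second the rank.

**Lemma 1.** *If $\kappa$ is admissible, then $\|\kappa\|_\infty\le\Lambda\|\Pi\kappa\|_\infty$, where $\Lambda=2^{6q^2}$.*

**Lemma 2.** *Let $\kappa\neq0$ be admissible, and let $\omega$ be the probability distribution on pairs proportional to the squared entries of $\Pi\kappa$. Fix $i\in[q]$. If $\omega\{x_i=a\}\le\varepsilon$ for all $a$, then $\omega\{x_i=x_i'\}\le9^{q-1}(2^qK\varepsilon)^{1/2}$.*

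The plan is to sample a grid whose size depends only on $q$ and $K$. On that grid, $\|\Pi\kappa\|_1$ controls the entries whose two indices differ in every coordinate. A rescaling then shows that these entries cannot all be small.

**Sampling.** Normalize $\|\kappa\|_1=1$, and set $L=2^{8q}K$ and $n=2L$. Draw $L$ independent pairs $(\xi^1,\xi^2),\dots,(\xi^{n-1},\xi^n)$ from the distribution $|\kappa|$. Reveal the $nq$ variables $\xi_v=\xi^a_i$, where $v=(i,a)$, in a fixed order. As in sequential importance sampling, let $w_v$ be the conditional probability of the value taken by $\xi_v$, given the earlier variables.

For any fixed value $y$, the conditional expectation of $\mathbb I\{\xi_v=y\}/w_v$ given the past is at most one. Hence, for distinct $v_1,\dots,v_m$ and any function $g\ge0$,

$$\mathbb E\,\frac{g(\xi_{v_1},\dots,\xi_{v_m})}{w_{v_1}\cdots w_{v_m}}\le\|g\|_1.\tag{3}$$

For $j\in[n]^q$, put $\xi(j)=(\xi_1^{j_1},\dots,\xi_q^{j_q})$ and $w(j)=\prod_iw_{(i,j_i)}$. Define

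$$\tilde\kappa(j,j')=\frac{\kappa(\xi(j),\xi(j'))}{w(j)w(j')},\qquad N=\sum_{j,j':\ j_i\ne j_i'\ \forall i}|\Pi\tilde\kappa(j,j')|.$$

By (2), $\tilde\kappa$ is admissible. Writing $\bar a=(a,\dots,a)$, the chain rule and (3) give respectively

$$|\tilde\kappa(\overline{2l-1},\overline{2l})|=1\quad(l\in[L]),\qquad \mathbb EN\le n^{2q}\|\Pi\kappa\|_1.\tag{4}$$

We also need a bound on all the entries of $\tilde\kappa$. By Auerbach's lemma and the Hahn–Banach theorem, the column space of $\kappa$ has a basis $(b_k)$ with $\|b_k\|_1=1$ and biorthogonal vectors $(b_k^*)$ with $\|b_k^*\|_\infty=1$. We have $\kappa=\sum_{k,l}\kappa[b_k^*,b_l^*]\,b_k\otimes b_l$, and these coefficients have modulus at most one. So $|\kappa(x,x')|\le g(x)g(x')$, where $g=\sum_k|b_k|$ and $\|g\|_1\le K$. By (3),

$$\mathbb E\|\tilde\kappa\|_1^{1/2}\le\sum_j\mathbb E\,\frac{g(\xi(j))}{w(j)}\le Kn^q.\tag{5}$$

**Rescaling.** This step is in the spirit of Gurvits's capacity method [6]. Fix the sample. For $u\in\mathbb R_+^{[q]\times[n]}$, let $|u|$ be the sum of its entries, let $u(j)=\sum_iu_{i,j_i}$, and put

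$$\kappa_u(j,j')=e^{-u(j)-u(j')}\tilde\kappa(j,j'),\qquad Z(u)=\|\Pi\kappa_u\|_2 .$$

The matrix $\kappa_u$ is admissible. Some $l$ satisfies $u(\overline{2l-1})+u(\overline{2l})\le|u|/L$, so (4) and Lemma 1 yield

$$Z(u)\ge\Lambda^{-1}e^{-|u|/L}.\tag{6}$$

Consequently $\log Z(u)+2|u|/L$ tends to infinity with $|u|$, and it attains its minimum. From now on $u$ is a minimizer. Comparison with the origin and (6) give

$$Z(u)\le Z(0)e^{-2|u|/L}\le Z(0)\Lambda^2Z(u)^2 .$$

Since $Z(0)\le\|\tilde\kappa\|_1$, it follows that $Z(u)\ge(\Lambda^2\|\tilde\kappa\|_1)^{-1}$.

Let $\omega$ be the distribution associated with $\kappa_u$ in Lemma 2. The derivative of $\log Z$ in $u_{i,a}$ is $-2\omega\{j_i=a\}$. As $u_{i,a}$ can always be increased, minimality gives $\omega\{j_i=a\}\le1/L$. By Lemma 2,

$$\omega\{j_i=j_i'\text{ for some }i\}\le q\,9^{q-1}2^{-7q/2}\le\tfrac12 .$$

The entries of $\Pi\kappa_u$ whose indices differ in every coordinate thus have $\ell_2$ norm at least $Z(u)/\sqrt2$. Since $u\ge0$, the corresponding entries of $\Pi\tilde\kappa$ are at least as large in modulus. Hence

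$$N\ge\big(\sqrt2\,\Lambda^2\|\tilde\kappa\|_1\big)^{-1}.$$

**Averaging.** Take expectations, and use (4), (5) and the convexity of $t\mapsto t^{-2}$:

$$n^{2q}\|\Pi\kappa\|_1\ge\big(\sqrt2\,\Lambda^2K^2n^{2q}\big)^{-1}.$$

Finally, $\sqrt2\,\Lambda^2K^2n^{4q}=2^{44q^2+4q+1/2}K^{4q+2}\le(2^{10q}K)^{5q}$. $\square$

In particular, with finitely many classes, the optimal folded ROC curve is the diagonal only if $\mathrm{ROC}^*$ is.

### 3.2 Equiprobable Classes - The Critical Level

When $p_k=1/K$ for all $k$, both marginals of $F_+$ equal $\mu$. This leads to a bound that does not deteriorate as $K$ grows.

**Theorem 3.** *If the classes are equiprobable and $\Delta^f\le\delta$, where $0<\delta<1$, then*

$$\Big(1-\frac1K\Big)\Delta^*\le1-2^{1-q}+120\cdot16^q\,\delta\log(e/\delta).$$

*Proof.* By (1), the left side is $\mathrm{TV}(F_+,M)$, and $\mathrm{TV}(\Pi F_+,\Pi M)\le\delta$. The idea is that $\log M$ has the same mean under $F_+$ and under $M$, so $F_+$ cannot favor the unlikely points of the fibers. Since $\log M$ admits no uniform bound, we must first construct a bounded substitute.

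**Coupling.** Construct random pairs $U=(x,x')\sim M$ and $V=(y,y')\sim F_+$ as follows. Couple $f(U)$ and $f(V)$ maximally, then draw $U$ and $V$ independently from their conditional laws on the two fibers. The event $\mathcal E=\{f(U)=f(V)\}$ has probability at least $1-\delta$. On it, choose $S$ with $V=\tau_SU$. Each of $x,x',y,y'$ has law $\mu$.

Let $\mu^A$ be the marginal of $\mu$ on the coordinates in $A\subset[q]$. On the support of $\mu$, set $l_A(z)=\log\mu^A(z_A)$, with $l_\emptyset=0$, and

$$J_B=\sum_{A\subset B}(-1)^{|B\setminus A|}\,l_A .$$

These are pointwise versions of McGill's interaction information [8]. The function $J_B$ depends on $z_B$ only, and $\sum_BJ_B=\log\mu$ by Möbius inversion.

Say that $S$ *cuts* $B$ if $B\cap S$ and $B\setminus S$ are both nonempty. If $S$ does not cut $B$, then $\{y_B,y_B'\}=\{x_B,x_B'\}$.

**The terms that are cut are small.** Put $t=\log(1/\delta)$. For fixed $A$ and $S_0$, consider the ratio

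$$\rho(z)=\frac{\mu^A(z_A)}{\mu^{A\cap S_0}(z_{A\cap S_0})\,\mu^{A\setminus S_0}(z_{A\setminus S_0})}.$$

Each component of $\tau_{S_0}U$ has law $\mu^{S_0}\otimes\mu^{[q]\setminus S_0}$, under which $\rho$ has mean one. Under $\mu$, the mean of $1/\rho$ is at most one. Markov's inequality gives

$$\mathbb P\{\mathcal E,\ S=S_0,\ \rho(y)>e^t\}\le\delta,\qquad\mathbb P\{\rho(y)<e^{-t}\}\le\delta,$$

and likewise for $y'$. By a union bound over $A$ and $S_0$, there is an event $\mathcal H\subset\mathcal E$ with $\mathbb P(\mathcal H^c)\le5\cdot4^q\delta$ on which

$$|l_A-l_{A\cap S}-l_{A\setminus S}|\le t\quad\text{at $y$ and at $y'$, for all }A.$$

If $S$ cuts $B$, the alternating sums of $l_{A\cap S}$ and of $l_{A\setminus S}$ over $A\subset B$ both vanish. So on $\mathcal H$, for every such $B$, both $|J_B(y)|$ and $|J_B(y')|$ are at most $R=2^qt$.

To transfer this bound to $x$ and $x'$, consider

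$$W_B=\mathbb I\{|J_B(x)|>R\}+\mathbb I\{|J_B(x')|>R\}-\mathbb I\{|J_B(y)|>R\}-\mathbb I\{|J_B(y')|>R\}.$$

This variable has mean zero, is at least $-2$, and is nonnegative on $\mathcal H$. Hence $\mathbb P\{\mathcal H,\ W_B\ge1\}\le2\,\mathbb P(\mathcal H^c)$. Let $\mathcal G$ be the part of $\mathcal H$ where all the $W_B$ vanish. Then

$$\gamma:=\mathbb P(\mathcal G^c)\le(1+2^{q+1})\,\mathbb P(\mathcal H^c)\le15\cdot8^q\delta .$$

On $\mathcal G$, whenever $S$ cuts $B$, we have $|J_B|\le R$ at all four points.

Now let $\phi=\sum_BJ_B\,\mathbb I\{|J_B|\le R\}$, so that $|\phi|\le4^qt$. The variable $\phi(y)+\phi(y')-\phi(x)-\phi(x')$ has mean zero. On $\mathcal G$ it equals $D=\log(M(V)/M(U))$, because the terms that are not cut cancel and the others are not truncated. Therefore

$$\mathbb E[D\,\mathbb I\{\mathcal G\}]\ge-4^{q+1}t\gamma.\tag{7}$$

**Overlap.** Let $\pi(x,x')$ be the conditional probability, under $M$, of the unordered pair $\{x,x'\}$ given its fiber, and let $m=2^{q-1}$. A fiber contains at most $m$ unordered pairs, so $\mathbb E[1/\pi(U)]\le m$. On $\mathcal E$ we have $D=\log(\pi(V)/\pi(U))$. The inequalities $s\ge1+\log s$ and $\log s\ge1-1/s$ give

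$$m\pi(V)\ge1+D+\log(m\pi(U))\ge2+D-\frac1{m\pi(U)}.\tag{8}$$

Given $f(U)$ and $V$, on $\mathcal E$, the pair $U$ coincides with $V$ up to order with probability $\pi(V)$. Since $F_+$ and $M$ are symmetric, the coupling inequality for unordered pairs yields

$$1-\mathrm{TV}(F_+,M)\ge\mathbb E[\pi(V)\,\mathbb I\{\mathcal G\}].$$

With (7) and (8), we obtain

$$m\big(1-\mathrm{TV}(F_+,M)\big)\ge2(1-\gamma)-4^{q+1}t\gamma-1\ge1-4^{q+1}(1+t)\gamma .$$

Dividing by $m$ and inserting the bound on $\gamma$ completes the proof. $\square$

## 4 Illustrative Examples

The first two examples complete the proof of Theorem 1. The last two show that the constant in Theorem 2 must decay at least exponentially in $q$ and polynomially in $K$. Finite sets are identified with subsets of $\mathbb R$ in any way.

**Example 1: equiprobable classes at the critical level.** For $n\ge2$, let $\Omega=[n]\times\{\pm1\}^n$, and call $i$ the *index* of $(i,\xi)$. Draw an arc $(i,\xi)\to(j,\zeta)$ when $(j-i)\xi_j\zeta_i>0$. Two elements with distinct indices are joined in exactly one direction.

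A *chain* is a sequence $(a_1,\dots,a_n)$ with $a_r\to a_s$ for all $r<s$. Its indices form a permutation of $[n]$. Given this permutation, each constraint prescribes the product of two signs, and no sign occurs in two constraints. So, in a uniformly random chain, $(a_r,a_s)$ is uniform over all arcs for $r<s$, and each $a_r$ is uniform on $\Omega$.

Create one class for each $q$-tuple of chains $(a^1,\dots,a^q)$, uniformly distributed on the $n$ points $(a_r^1,\dots,a_r^q)$. Make these classes equiprobable. Then $\mu$ is uniform on $\Omega^q$, so the features are even independent.

Let $C$ be the set of pairs such that $x_i\to x_i'$ for all $i$, or $x_i'\to x_i$ for all $i$. Let $\nu$ be uniform on $C$. The law $F_+$ equals $(1-1/n)\nu$ plus a mass $1/n$ on the diagonal, while $M(C)\le2^{1-q}$. On the other hand, $\Pi\nu$ is uniform on the pairs whose indices differ in every coordinate, a set of $M$-measure at least $1-q/n$. By (1),

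$$\Delta^*\ge1-2^{1-q}-\frac1n,\qquad\Delta^f\le\frac{2(q+1)}n .$$

**Example 2: total failure in the plane.** Let $q=2$; in higher dimension, append constant coordinates. On $\Omega=[n]\times(\mathbb Z/n\mathbb Z)^n$, write $(i,\xi)\perp(j,\zeta)$ when $\xi_j+\zeta_i=0$. A *frame* is a sequence $(a_r,b_r)_{r\in[n]}$ in $\Omega^2$ such that the $a_r$ have distinct indices, the $b_r$ have distinct indices, and $a_r\perp b_s$ for all $r\ne s$.

Let $C$ consist of the pairs $((a,b),(a',b'))$ such that $a,a'$ have distinct indices, $b,b'$ have distinct indices, $a\perp b'$ and $a'\perp b$. As before, distinct constraints involve distinct entries. So the terms in any two given positions of a uniformly random frame have the uniform law $\nu$ on $C$.

Create one class for each frame, uniform on its $n$ points, and let these classes share a total probability $\varepsilon$ equally. Share the remaining probability equally among $K'$ further classes, each having the uniform distribution $\lambda$ on $\{(a,b):a\perp b\}$. They play the role of a large gallery of distractors. As $K'\to\infty$ and then $\varepsilon\to0$, the law $F_+$ tends to $(1-1/n)\nu$ plus a mass $1/n$ on the diagonal, and $F_-$ tends to $\lambda\otimes\lambda$.

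Under $\lambda\otimes\lambda$, given distinct indices, the relation $a\perp b'$ involves unconstrained entries. Hence $(\lambda\otimes\lambda)(C)\le1/n$. However, $\lambda\otimes\lambda$ gives mass $(1-1/n)^2$ to $\tau_{\{2\}}C$ and is uniform there. The limiting values therefore satisfy

$$\Delta^*\ge1-\frac2n,\qquad\Delta^f\le\frac3n .$$

The optimal AUC is thus arbitrarily close to $1$, while every Symmetric LeafRank forest has AUC arbitrarily close to $1/2$.

**Example 3: two perfectly separated classes.** Let $X_1,\dots,X_{q-1}$ be uniform on $\mathbb F_2^n$ and $X_q$ uniform on $\mathbb F_2^n\setminus\{0\}$, all independent. Let the class of $x$ be

$$\sigma(x)=(-1)^{\langle x_1+\dots+x_{q-1},\,x_q\rangle}.$$

The two classes are equiprobable, $\Delta^*=1$, and $\Delta^f=\mathbb E_M|\Pi(\sigma\otimes\sigma)|$. For a symmetric function, it suffices to average over $S\subset[q-1]$. Swapping a coordinate $i<q$ multiplies $\sigma(x)\sigma(x')$ by $(-1)^{\langle x_i+x_i',\,x_q+x_q'\rangle}$. The average vanishes unless these $q-1$ signs are all positive, so

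$$\Delta^f\le2^{1-q}+\frac1{2^n-1}.$$

The value $2^{1-q}$ is the worst possible for two equiprobable, perfectly separated classes with independent features. Indeed, for any such $\sigma$,

$$\Delta^f\ge\mathbb E_M\big[(\Pi(\sigma\otimes\sigma))^2\big]=2^{-q}\sum_S\mathbb E_{x_S,x_S'}\Big[\big(\mathbb E_z\,\sigma(x_S,z)\sigma(x_S',z)\big)^2\Big]\ge2^{1-q}.$$

Here $z$ denotes the coordinates outside $S$, and the terms $S=\emptyset$ and $S=[q]$ equal one. This identity is the one behind the product test of quantum information [7].

**Example 4: dependence on the number of classes.** Let $q=2$ and let $n\ge2$ be a power of two. Take the normalized Sylvester–Hadamard matrix $H$ of order $n/2$ and set $B=\begin{pmatrix}0&H\\-H&0\end{pmatrix}$. This matrix is orthogonal and antisymmetric. So $\kappa=I+B\otimes B$, indexed by $[n]^2$, is positive semidefinite of rank $n^2/2$, and $\Pi\kappa=I$. Since $\|B\|_1^2=n^3/2$, we get $\|\Pi\kappa\|_1/\|\kappa\|_1\le2/n$.

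Double the first alphabet by tensoring $\kappa$ with $\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. This preserves the rank and the ratio, and makes the row sums zero. With $K=n^2/2+1$, we can then write $\kappa=\sum_{k\le K}v_k\otimes v_k$, where each $v_k$ has zero sum and $\sum_kv_k=0$. Take equiprobable classes $\mu_k=\mu+\varepsilon v_k$, with $\mu$ uniform and $\varepsilon$ small. By (1), $F_+-F_-$ is proportional to $\kappa$, so $\Delta^f\le\sqrt{2/(K-1)}\,\Delta^*$.

## 5 Conclusion

The features $(x+x',|x-x'|)$ impose invariance under $2^q$ swaps, where symmetry requires only one exchange. With a bounded number of classes, they keep a distribution-free fraction of the discriminating power. With many classes, as in biometrics, they can erase almost all of it: up to the height $1-2^{1-q}$ for equiprobable classes, and at any height in general.

The bias can be removed without adding features. It suffices to replace $|x-x'|$ by $\pm(x-x')$, with the sign chosen to make the first nonzero coordinate positive. The resulting map determines the unordered pair, although it is discontinuous.

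The critical levels of Theorem 1 are exact, but we have not determined the best constant in Theorem 2. For fixed $K$, it lies between $2^{-O(q^2)}$ and $2^{1-q}$.

## 6 Appendix

### 6.1 Proof of Lemma 1

By (2), it suffices to treat the grid $\{0,1\}^q$. Let $m=\|\Pi\kappa\|_\infty$. If $v=v_1\otimes\dots\otimes v_q$ is a product vector, then $v\otimes v$ is invariant under the swaps, so

$$|\kappa[v,v]|=|(\Pi\kappa)[v,v]|\le m\|v\|_1^2.\tag{9}$$

Since $\kappa$ has at most one negative eigenvalue, $\kappa[v,v]^{1/2}$ is a seminorm on the kernel of some nonzero linear form $h$. Let $e_0,e_1$ be the standard basis of $\mathbb R^2$. After rescaling $h$ and exchanging $0$ and $1$ in some coordinates, we may assume that $h(e_0^{\otimes q})=1$ and that all coefficients of $h$ have modulus at most one.

For $T\subset[q]$ and $\varepsilon=1/(3q)$, put

$$z_T=\bigotimes_{i=1}^q\big(e_0+\varepsilon\,\mathbb I\{i\in T\}\,e_1\big),\qquad y_T=\frac{z_T}{h(z_T)}.$$

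We have $\|z_T-z_\emptyset\|_1\le e^{1/3}-1<1/2$. Thus $1/2\le h(z_T)\le3/2$ and $\|y_T\|_1\le3$.

If $T$ and $T'$ differ by one element, then $y_T$ and $y_{T'}$ share $q-1$ factors. Their difference is a product vector in $\ker h$, and by (9) its seminorm is at most $6\sqrt m$. The triangle inequality gives, for all $T$ and $T'$,

$$0\le\kappa[y_T-y_{T'},\,y_T-y_{T'}]\le36q^2m .$$

As $|\kappa[y_T,y_T]|\le9m$, polarization gives $|\kappa[y_T,y_{T'}]|\le27q^2m$, and so $|\kappa[z_T,z_{T'}]|\le61q^2m$.

The basis vector with factor $e_1$ exactly in the positions of $S$ equals $\varepsilon^{-|S|}\sum_{T\subset S}(-1)^{|S\setminus T|}z_T$. The moduli of these coefficients sum to at most $(6q)^q$. Therefore $\|\kappa\|_\infty\le61q^2(6q)^{2q}m$. For $q\ge2$ we have $61q^2\le2^{2q^2}$ and $6q\le4^q$, which proves the lemma. $\square$

### 6.2 Proof of Lemma 2

Take $i=1$ and normalize $\|\Pi\kappa\|_2=1$, which Lemma 1 permits. Let $\sigma_j(c)$ and $\sigma_j'(c)$, for $j\ge2$ and $c\in\Omega_j$, be independent uniform signs. Define the random matrix

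$$G(a,b)=\sum_{x,x':\ x_1=a,\ x_1'=b}\Pi\kappa(x,x')\prod_{j\ge2}\sigma_j(x_j)\sigma_j'(x_j').$$

It is symmetric, because $\Pi\kappa$ is invariant under $\tau_{\{1\}}$. Each $\kappa\circ\tau_S$ contributes a matrix of the form $(\kappa[e_a\otimes v,\,e_b\otimes v'])_{a,b}$, or its transpose. So $G$ has rank at most $2^qK$.

The products of signs are orthonormal, whence $\mathbb E\,G(a,b)^2=\omega\{x_1=a,\ x_1'=b\}$. Bonami's inequality [2] states that $\mathbb EW^4\le9^d(\mathbb EW^2)^2$ for a real polynomial $W$ of degree at most $d$ in independent uniform signs. Apply it with $d=2q-2$. By Minkowski's inequality, $r_a=\sum_bG(a,b)^2$ satisfies

$$(\mathbb E\,r_a^2)^{1/2}\le9^{q-1}\,\omega\{x_1=a\}.$$

Let $E$ be the orthogonal projection onto the range of $G$. Then

$$G(a,a)^2=\langle Ee_a,Ge_a\rangle^2\le E(a,a)\,r_a,\qquad \sum_aE(a,a)^2\le\operatorname{tr}E\le2^qK.$$

The Cauchy–Schwarz and Jensen inequalities now give

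$$\omega\{x_1=x_1'\}=\mathbb E\sum_aG(a,a)^2\le(2^qK)^{1/2}\Big(\sum_a\mathbb E\,r_a^2\Big)^{1/2}\le9^{q-1}(2^qK\varepsilon)^{1/2}.\qquad\square$$

### 6.3 A singly exponential constant in Enflo's inequality

**Proposition 1.** *For complex polynomials $P$ and $Q$ of degree at most $q$, in any number of variables,*

$$\|PQ\|_1\ge2^{-25q^2}\|P\|_1\|Q\|_1 .$$

*Proof.* Homogenize both polynomials to degree $q$ with a new variable, which changes none of the three norms. Normalize $\|P\|_1=\|Q\|_1=1$. Write $P=\sum_xp(x)z_{x_1}\cdots z_{x_q}$ with $p$ symmetric, so that $\|p\|_1=1$. Define $p'$ for $Q$ and $s$ for $PQ$ in the same way.

Let $L=4q8^q$. Draw $L$ tuples from $|p|$ and $L$ tuples from $|p'|$, all independently. This gives $n=2qL\le2^{6q}$ variables $\xi_v$, with weights $w_v$ satisfying (3). Set

$$\tilde P=\sum_{I\subset[n],\ |I|=q}p(\xi_I)\prod_{v\in I}\frac{t_v}{w_v},$$

and define $\tilde Q$ from $p'$ likewise. The monomial of each sampled tuple has a coefficient of modulus one in the corresponding polynomial. For $|I|=2q$, the coefficient of $\prod_{v\in I}t_v$ in $\tilde P\tilde Q$ is $\binom{2q}{q}s(\xi_I)/\prod_{v\in I}w_v$. Let $N$ be the sum of the moduli of these squarefree coefficients. By (3),

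$$\mathbb EN\le n^{2q}\|PQ\|_1,\qquad\mathbb E\|\tilde P\|_1\le n^q,\qquad\mathbb E\|\tilde Q\|_1\le n^q.$$

For $u\in\mathbb R_+^n$, substitute $e^{-u_v}t_v$ for $t_v$ to obtain $P_u$ and $Q_u$. Put $Z(u)=\|P_u\|_2\|Q_u\|_2$. The sampled tuples show that $Z(u)\ge e^{-|u|/L}$. As in Theorem 2, the function $\log Z(u)+2|u|/L$ has a minimizer $u$, and there $Z(u)\ge1/Z(0)$.

Draw independently a monomial of $P_u$ and one of $Q_u$, with probabilities proportional to the squared moduli of the coefficients. By the first-order condition, each of them contains any given variable with probability at most $2/L$. So they share a variable with probability at most $2q/L$.

Bombieri's inequality [1, 9] states that the norm $(\sum_\alpha\alpha!\,|c_\alpha|^2)^{1/2}$ of a homogeneous polynomial $\sum_\alpha c_\alpha t^\alpha$ is supermultiplicative. The coefficients of $P_uQ_u$ therefore satisfy $\sum_\alpha\alpha!\,|c_\alpha|^2\ge Z(u)^2$. Here $\alpha!\le2^q$, and each $c_\alpha$ is a sum of at most $4^q$ products. By Cauchy–Schwarz, the monomials that are not squarefree contribute at most $8^q(2q/L)Z(u)^2=Z(u)^2/2$. Since $u\ge0$,

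$$N\ge\frac{Z(u)}{\sqrt2}\ge\frac1{\sqrt2\,\|\tilde P\|_1\|\tilde Q\|_1}.$$

Taking expectations and using the convexity of $(a,b)\mapsto1/(ab)$ on $(0,\infty)^2$, we obtain $\|PQ\|_1\ge n^{-4q}/\sqrt2\ge2^{-25q^2}$. $\square$
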